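# The Minimax Regret of Every Rotting Bandit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rotting bandit, the mean reward of an arm decays with the number of times it is pulled. The achievable regret depends on what is known about the decay. With $K$ arms and horizon $T$, it is about $\sqrt{KT}$ when nothing is known, and it can tend to zero when the decay curves come from a finite list. We determine the minimax regret for *every* class of decay curves under Gaussian noise. It is $\max_{n\le T}\min\{K,T/n\}\,\omega(n)$, where $\omega(n)$ is the area of the largest rectangle, ending at pull $n$, that fits between statistically indistinguishable curves. The formula holds up to logarithmic factors in the regret and the noise level, and a factor of two in the horizon. An optimistic index policy always attains it. As consequences, we obtain tight rates for continuously parameterized decay and for smooth non-parametric decay. For power-law decay we also find the exact trade-off between exploiting the model and being protected when it is wrong.

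## 1 Introduction

In the stationary Multi-Armed Bandit (MAB) problem, a pull spent on an inferior arm is lost for good. This is not so in the *Rotting Bandits* problem of Levine, Crammer and Mannor [2017], where every pull wears an arm down. The total reward depends only on the final pull counts. A premature pull therefore costs nothing if the optimal policy would have made it later.

Prior knowledge can thus be far more valuable than in the stationary problem. Without it, Levine et al. obtained regret $\tilde O(K^{1/3}T^{2/3})$, which Seznec et al. [2019] improved to the near-optimal $\tilde O(\sqrt{KT})$. Given a finite list of distinguishable curves that decay to zero, Levine et al. obtained regret $o(1)$. They left continuous parameterizations open. Most realistic knowledge lies between these two extremes:

- An advertiser may know that click rates follow a power law in the number of exposures, without knowing its exponent or its floor.
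- A crowdsourcing platform may know that workers tire steadily and smoothly, without having any formula for it.

We ask how much an arbitrary piece of such knowledge is worth. Plot the mean reward against the pull count, and draw a rectangle that ends at pull $n$. Call it *hidden* if the first $n-1$ rewards of an arm cannot reveal whether its curve passes above or below it. Let $\omega(n)$ be the largest area of a hidden rectangle. We show that

$$\text{minimax regret}\;\approx\;\max_{n\le T}\ \min\{K,\,T/n\}\cdot\omega(n).\tag{1}$$

The quantity $\omega$ concerns a single arm that is observed passively. It involves no policy and no exploration.

Our contributions are as follows:

- We prove (1) for every class of curves, with no convexity, smoothness or entropy assumption. An optimistic index policy attains it.
- For convex classes and parametric classes, we reduce $\omega$ to a calculation on pairs of curves and give explicit indices.
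- We compute the resulting rates. For the curves $n^{-\theta}$, Levine et al. obtain vanishing regret on every finite subset of $\theta\in[0.01,0.49]$. On the whole interval, the minimax regret is $K^{0.51}T^{0.49}$ up to logarithms.
- For a power law with an unknown floor, we determine which pairs of regret exponents are achievable inside and outside the model.

Section 2 sets up the problem. Section 3 treats arbitrary classes, and Section 4 treats parametric ones. Section 5 gives examples, Section 6 covers related work, and Section 7 concludes. Proofs are in the appendices.

## 2 Model and Preliminaries

A *curve* is a non-increasing function $f:\mathbb N\to[0,1]$. Each arm $i$ has a curve $\mu_i$. Its $n$-th pull yields $r_i^n=\mu_i(n)+\sigma\xi_i^n$, where $\sigma>0$ is known and the $\xi_i^n$ are independent standard Gaussians. We regard all rewards as drawn in advance. At each step, a possibly randomized policy $\pi$ pulls one arm based on the rewards seen so far. Let $N_i(t)$ be the number of pulls of arm $i$ in the first $t$ steps.

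**Assumption 2.1 (Rotting Model).** Every $\mu_i$ belongs to a known non-empty set of curves $\Theta$.

An *allocation* $N$ is a vector of pull counts, and its value is $\sum_i\sum_{l\le N_i}\mu_i(l)$. Let $\mathrm{Reg}(N)$ be the best value of an allocation with the same total, minus the value of $N$. The regret of $\pi$ is $\mathcal R_\mu(t;\pi)=\mathbb E\,\mathrm{Reg}(N(t))$.

Regret in this problem need not increase with the horizon or with the number of arms. We therefore define the minimax regret with at most $K$ arms and at most $T$ steps:

$$\mathcal R^*_\sigma(K,T)=\max_{k\le K,\ t\le T}\ \inf_\pi\ \sup_{\mu\in\Theta^k}\mathcal R_\mu(t;\pi).$$

The policy in this definition may know $k$ and $t$. Throughout, $2\le K\le T$. We write $\|f\|_n^2=\sum_{l<n}f(l)^2$, a sum over the pulls that precede pull $n$.

### 2.1 Optimal Policy

When the curves are known, it is optimal to pull the arm with the largest next mean [Heidari et al., 2016; Levine et al., 2017]. We use two related facts.

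**Lemma 2.1.** Let $N$ be an allocation with total $t$, and let $\lambda\in\mathbb R$.

(i) If $\mu_i(l)\ge\lambda$ for at least $t$ pairs $(i,l)$, then $\mathrm{Reg}(N)\ge\sum_i\sum_{l\le N_i}(\lambda-\mu_i(l))_+$.

(ii) Let $G_i(m)=\sum_{l\le m}(\mu_i(l)-\lambda)$. Then $\mathrm{Reg}(N)\ge\sum_i[G_i(N_i')-G_i(N_i)]$ for every allocation $N'$ with total $t$.

**Proof:** See Appendix B.

## 3 Non-Parametric Case

In this section $\Theta$ is an arbitrary set of curves. We begin by making (1) precise.

**Definition 3.1.** Two sets of curves are *$(n,\sigma)$-confusable* if they carry finitely supported priors $P$ and $Q$ with the following property. At noise level $\sigma$, the laws of the first $n-1$ rewards of an arm drawn from $P$ and of an arm drawn from $Q$ are within total variation distance $1/4$.

**Definition 3.2.** Let $1\le p\le n$ and $x<y$. The *rectangle* $\{p,\dots,n\}\times[x,y]$ has area $(n-p+1)(y-x)$. The curves below it and above it are

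$$\Theta^-=\{f\in\Theta:f(p)\le x\},\qquad \Theta^+=\{g\in\Theta:g(n)\ge y\}.$$

The rectangle is *hidden* at noise level $\sigma$ if $\Theta^-$ and $\Theta^+$ are $(n,\sigma)$-confusable. Let $\omega_\sigma(n)$ be the supremum of the areas of hidden rectangles ending at $n$, or $0$ if there are none. Set

$$\Phi_\sigma(K,T)=\max_{n\le T}\ \min\{K,T/n\}\ \omega_\sigma(n).$$

### 3.1 Optimistic Ceiling

A *ceiling* is a possibly randomized rule that maps the first $n-1$ rewards of one arm to a number $I(n)$, meant as an upper bound on its next mean. The Optimistic Ceiling (**OC**) policy pulls the arm with the highest ceiling.

> **Algorithm 1: OC**
>
> **Input:** a ceiling $I$
>
> **Initialize:** $N_i\leftarrow0$ for every arm $i$
>
> **for** $t=1,\dots,T$ **do**
>
> - **Select:** $i(t)\in\arg\max_i I_i(N_i+1)$, where $I_i$ is $I$ applied to the rewards of arm $i$
> - **Update:** pull $i(t)$ and set $N_{i(t)}\leftarrow N_{i(t)}+1$

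For a function $u\ge0$, we say that a realized ceiling is *$u$-tight* for the curve $f$ if

$$f(n)\ \le\ I(n)\ \le\ f(p)+\frac{u(n)}{n-p+1}\qquad\text{for all }1\le p\le n\le T.\tag{2}$$

In words, no rectangle that ends at $n$ and has area above $u(n)$ fits between the curve and the level $I(n)$.

**Lemma 3.1.** If the ceiling of each arm $i$ is $u_i$-tight for $\mu_i$, then for every $t\le T$, OC satisfies

$$\mathrm{Reg}(N(t))\le(1+\ln T)\sum_{i:\,N_i(t)\ge1}u_i(N_i(t)).$$

**Proof:** See Appendix C.1.

To build a ceiling for a general class, we take a grid of rectangles that are slightly too large to be hidden. For each one, we test on which side the curve passes. The ceiling is the lowest top edge among the rectangles that the curve is declared to pass below. Our main theorem says that no policy does substantially better.

**Theorem 3.1.** Suppose Assumption 2.1 holds, and let $L=\lceil256\ln T\rceil$.

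(i) There is a ceiling, depending only on $\Theta$, $\sigma$ and $T$, such that for all $k\le K$, $\mu\in\Theta^k$ and $t\le T$,

$$\mathcal R_\mu(t;\pi^{\rm OC})\le(1+\ln T)\left(2\,\Phi_{\sigma\sqrt L}(K,T)+\frac3T\right).$$

(ii) Conversely,

$$\mathcal R^*_\sigma(K,2T)\ \ge\ \frac{\Phi_{\sigma/\sqrt L}(K,T)}{192\,\lceil\log_2K\rceil}.$$

**Proof:** See Appendices C.2 and C.3.

OC never uses the rewards of one arm to judge another, and it needs only an upper bound on the horizon. The lower bound covers policies that pool their data and know the horizon exactly. Within the accuracy of the theorem, neither ability helps in any class.

The lower bound is the harder half. The hard instance must be built from curves in $\Theta$ alone, so we cannot add a constant reference arm or modify a curve beyond the rectangle. Such a curve may reveal its identity right after the rectangle. It may also stay high for so long that finding one good arm makes the others unnecessary. The proof chooses a reward level, a horizon and a mix of arms that account for both effects.

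### 3.2 Convex Classes

For many classes it is enough to compare pairs of curves.

**Definition 3.3.** For $\rho>0$ and $f\in\Theta$, let

$$w_\rho(n;f)=\sup\big\{(n-p+1)(g(n)-f(p)):\ p\le n,\ g\in\Theta,\ \|f-g\|_n\le\rho\big\}.$$

Set $w_\rho(n)=\sup_{f\in\Theta}w_\rho(n;f)$ and $\Psi_\rho(K,T)=\max_{n\le T}\min\{K,T/n\}\,w_\rho(n)$.

**Theorem 3.2.** For every $\Theta$,

$$\mathcal R^*_\sigma(K,2T)\ge\frac{\Psi_{\sigma/2}(K,T)}{192\,\lceil\log_2K\rceil}.\tag{3}$$

If $\Theta$ is convex, then for a universal constant $C$,

$$\mathcal R^*_\sigma(K,T)\le C\,(\ln T)^2\,\Psi_{\sigma/2}(K,T)+1/T.\tag{4}$$

OC attains (4) with a ceiling $I(n)$ that is the minimum of $n$ affine functions of the rewards.

**Proof:** See Appendices C.3 and C.4.

Both bounds now involve the same quantity at the same noise level, and neither depends on the dimension of $\Theta$. In particular, the two-armed problem determines the dependence on $K$.

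**Corollary 3.2.1.** Fix $\sigma$ and a convex $\Theta$. If $\mathcal R^*_\sigma(2,T)=T^{\gamma+o(1)}$ with $\gamma\ge0$, then $\mathcal R^*_\sigma(K,T)=K^{1-\gamma}T^{\gamma+o(1)}$, uniformly over $2\le K\le T$.

**Proof:** See Appendix C.5.

## 4 Parametric Case

### 4.1 Continuous Parameterization

Parametric classes are rarely convex, but they have small nets. Let $\Theta'\subseteq\Theta$ be a finite set such that every curve in $\Theta$ is within $\|\cdot\|_T$-distance $\sigma$ of $\Theta'$. Let $\hat f_n\in\Theta'$ be a least-squares fit to the first $n-1$ rewards of an arm. Define

$$I^{\rm LS}(n)=\sup\{g(n):g\in\Theta,\ \|g-\hat f_n\|_n\le\rho\},\qquad\rho=\sigma\left(3+\sqrt{8\ln(|\Theta'|T^4)}\right).\tag{5}$$

**Theorem 4.1.** Suppose Assumption 2.1 holds. With at most $K$ arms and the ceiling (5), for every $t\le T$,

$$\mathcal R_\mu(t;\pi^{\rm OC})\ \le\ (1+\ln T)\,\mathbb E\!\!\sum_{i:\,N_i(t)\ge1}\!\!w_{2\rho}(N_i(t);\mu_i)+\frac1T\ \le\ 2(1+\ln T)\,\Psi_{2\rho}(K,T)+\frac1T.$$

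**Proof:** See Appendix D.1.

A Lipschitz parameterization by a bounded subset of $\mathbb R^d$ gives $\rho=O(\sqrt{d\ln T})$ for fixed $\sigma$. Theorem 4.1 and (3) then bound the minimax regret from both sides in terms of $\Psi$.

The same quantity explains when regret vanishes.

**Corollary 4.1.1.**

(i) Let $\Theta=\Theta'$ be finite. Suppose that for some $n_0$, all distinct $f,g\in\Theta$ satisfy $\|f-g\|_{n_0}>2\rho$, and $\max_{g\in\Theta}g(\lceil T/K\rceil)<\min_{f\in\Theta}f(n_0)$. Then $\mathcal R_\mu(T;\pi^{\rm OC})\le1/T$.

(ii) For any $\Theta$, if $w_{\sigma/2}(n)$ does not tend to zero, then no policy has regret tending to zero uniformly over $\Theta^2$.

**Proof:** See Appendix D.2.

### 4.2 Misspecified Models

An agent that trusts a parametric model may also want a guarantee in case the curves are merely non-increasing. We determine the cost of this for a known power law with an unknown constant part. This is the simplest case of the non-vanishing model of Levine et al.

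**Theorem 4.2.** Fix $K\ge2$, $\sigma>0$ and $\theta\in(0,1/2)$. Let $\Theta=\{n\mapsto(c+n^{-\theta})/2:c\in[0,1]\}$. Consider the following two requirements on policies $\pi_T$, for all $t\le T$ and all instances with at most $K$ arms:

- the regret is at most $T^{\gamma_0+o(1)}$ when all curves belong to $\Theta$;
- the regret is at most $T^{\gamma_1+o(1)}$ for arbitrary curves.

They can be met together if and only if

$$\gamma_0\ge\theta,\qquad\gamma_1\ge\tfrac12,\qquad2\gamma_0+\gamma_1\ge1+\theta.$$

**Proof:** See Appendix D.3.

Using the model fully gives regret $T^\theta$ when it is right, and forces $T^{1-\theta}$ in the worst case when it is wrong. Keeping the $\sqrt T$ guarantee allows $T^{(\theta+1/2)/2}$ inside the model. Full protection thus costs exactly half of the model's gain in the exponent.

## 5 Examples

Let $f_0(x)=x^{-\theta}$ with $\theta\in(0,1/2)$, and let $\beta\ge1$ be an integer. The class $\mathcal S_{\theta,\beta}$ consists of the curves that extend to $C^\beta$ functions on $[1,\infty)$ with $f'\le f_0'/2$ and $|f^{(\beta)}|\le2|f_0^{(\beta)}|$. It is a convex, infinite-dimensional model of steady and smooth decay.

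**Theorem 5.1.** Fix $\sigma$ and a class in Table 1. For large $T$ and all $2\le K\le T$, the minimax regret $\mathcal R^*_\sigma(K,T)$ equals $K^{1-\gamma}T^\gamma$, up to constants and powers of $\ln T$.

**Proof:** See Appendix E.1.

**Table 1:** Minimax exponents.

| Row | Class $\Theta$ | $\gamma$ |
|---|---|---|
| 1 | All curves | $1/2$ |
| 2 | $n^{-\theta}$ with $\theta\in[a,b]$, where $0<a<b\le1$ | $\min\{b,\ 1/2,\ 1-a\}$ |
| 3 | $(c+n^{-\theta})/2$ with $c\in[0,1]$ and $\theta\in[a,b]$, where $0<a\le b\le1$ | $\min\{b,\ 1/2\}$ |
| 4 | $\mathcal S_{\theta,\beta}$ | $\theta+\dfrac{1-2\theta}{2\beta+1}$ |

Row 1 is the known rate. Row 2 shows that the regret is polynomial on every interval of exponents, however short. If the interval contains $1/2$, this one-parameter model is as hard as having no model, up to logarithms. Row 4 shows that a parametric form is not needed to beat $\sqrt{KT}$. Its exponent decreases from $(1+\theta)/3$ to the parametric value $\theta$ as the smoothness grows.

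Appendix E.2 gives two further examples. The first shows that the factor $\sqrt L$ in Theorem 3.1(i) cannot be reduced to $o(\sqrt{\ln T})$. The second shows that, for general classes, the priors in Definition 3.1 cannot be replaced by pairs of curves.

## 6 Related Work

**Rotting bandits.** Heidari et al. [2016] solved the noiseless problem, and Levine et al. [2017] introduced the noisy one. Seznec et al. [2019, 2020] proved $\tilde O(\sqrt{KT})$ and problem-dependent upper bounds for FEWA and RAW-UCB, neither of which uses a model of the decay. The matching lower bound comes from stationary instances, so it does not apply to classes that exclude them. Lemma 3.1 is their argument on over-pulled arms, stated for an abstract index. The RAW-UCB index is also a component of the policy in Theorem 4.2. To our knowledge, the lower bound for arbitrary classes, the resulting characterization, rows 2–4 of Table 1 and Theorem 4.2 are new.

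**Other rested models.** Bouneffouf and Féraud [2016] assume a trend that is known up to scale. Kim et al. [2022] study infinitely many rotting arms, Metelli et al. [2022] study rising rewards, and Genalti et al. [2024] let a pull affect neighboring arms. Each of these works analyzes a specified family of dynamics.

**Moduli of continuity.** Describing a minimax risk by a modulus, and building estimators from tests between convex hulls, are ideas of Donoho and Liu [1991]. They rest on the testing theory of Le Cam [1986]. Our affine ceilings follow Donoho [1994] and Cai and Low [2004]. Chatterjee et al. [2016] give a modulus for stochastic convex optimization, where any point can be queried repeatedly. In our problem each point of a curve is observed once, in order, and a pull cannot be undone.

**General theories of bandits.** The decision-estimation coefficient [Foster et al., 2021] and its refinements [Chen et al., 2024] bound the regret for general model classes. In that framework every round is a fresh draw from the same model. It does not directly cover policy regret along a single irreversible trajectory.

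**Regret trade-offs.** Trade-offs between guarantees on different sets of instances are known for stationary bandits [Lattimore, 2015; Locatelli and Carpentier, 2018]. The lower bound in Theorem 4.2 uses a change of measure in the same way. The shape of our trade-off is set by the slope of the decay.

## 7 Discussion

We characterized the minimax regret of every rotting model by the rectangles that it can hide, and showed that an optimistic index policy always suffices. For convex and parametric classes, finding the rate reduces to a deterministic calculation on pairs of curves.

The characterization is not exact. It loses logarithmic factors and a factor of two in the horizon, and for general classes it also changes the noise level. The general ceiling need not be efficiently computable. Theorem 3.1 and the lower bounds use Gaussian noise, while the other upper bounds use only sub-Gaussian tails. Two natural next steps are to find sharp constants for smooth parametric models, and to treat prior knowledge that couples different arms.

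## A Tests Between Sets of Curves

We use the following theorem of Le Cam [Kraft, 1955; Le Cam, 1986]. Let $\mathcal P$ and $\mathcal Q$ be non-empty families of probability measures dominated by one $\sigma$-finite measure. Suppose that every finite mixture of $\mathcal P$ is at total variation distance at least $d$ from every finite mixture of $\mathcal Q$. Then there is a measurable $\phi$ with values in $[0,1]$ such that $\inf_{\mathcal Q}\mathbb E\phi-\sup_{\mathcal P}\mathbb E\phi\ge d$.

**Lemma A.1.** Let $\mathcal A=\bigcup_a\mathcal A_a$ and $\mathcal B=\bigcup_b\mathcal B_b$ be unions of at most $W$ sets of curves each. Suppose that no pair $\mathcal A_a,\mathcal B_b$ is $(n,s\sqrt L)$-confusable. Then there is a randomized test between $\mathcal A$ and $\mathcal B$, using the first $n-1$ rewards at noise level $s$, that errs with probability at most $We^{-L/32}\le WT^{-8}$ under every curve in $\mathcal A\cup\mathcal B$.

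*Proof.* Discard empty sets. If $\mathcal A$ or $\mathcal B$ is empty, a constant test works.

Let $r\sim\mathcal N(f,s^2\mathrm{Id})$ be the reward vector. Draw independent $Z_1,\dots,Z_L\sim\mathcal N(0,Ls^2\mathrm{Id})$ with average $\bar Z$. The vectors $r+Z_l-\bar Z$ are jointly Gaussian, with mean $f$, covariance $Ls^2\mathrm{Id}$ and zero cross-covariances. They are thus $L$ independent samples at noise level $s\sqrt L$.

For each pair $(a,b)$, Le Cam's theorem gives a function $\phi_{ab}$ whose expectations under the two sets are separated by a gap of $1/4$. Average $\phi_{ab}$ over the $L$ samples and compare the result with the middle of the gap. By Hoeffding's inequality, this comparison errs with probability at most $e^{-2L/64}$.

Declare $\mathcal B$ if some $\mathcal B_b$ wins against every $\mathcal A_a$, and declare $\mathcal A$ otherwise. Fix a set containing the true curve. An error requires this set to lose one of its at most $W$ comparisons. ∎

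## B Optimal Policy

### B.1 Proof of Lemma 2.1

Take any $t$ distinct pairs $(i,l)$. By monotonicity, the sum of their means does not decrease if the pairs of each arm are moved to its first positions. So this sum is at most the best value of an allocation with total $t$.

For (i), start from the pairs collected by $N$. Replace each pair whose mean is below $\lambda$ by a distinct uncollected pair whose mean is at least $\lambda$. There are enough such pairs by assumption, and the sum increases by at least the stated amount.

For (ii), the right-hand side is the value of $N'$ minus the value of $N$, because the terms in $\lambda$ cancel. ∎

## C Non-Parametric Case

### C.1 Proof of Lemma 3.1

Let $N=N(t)$, and let $N^*$ be an optimal allocation with total $t$. We may assume $N\ne N^*$. Among the arms with $N_j<N_j^*$, choose $j$ to maximize $\lambda=\mu_j(N_j+1)$. Every pull made by $N^*$ but not by $N$ has mean at most $\lambda$.

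Consider an arm $i$ with $N_i>N_i^*$. When it was last pulled, arm $j$ had some number $m\le N_j$ of pulls. By the selection rule and (2),

$$I_i(N_i)\ge I_j(m+1)\ge\mu_j(m+1)\ge\lambda.$$

The numbers of missing pulls and of extra pulls are equal. Using (2) again,

$$\mathrm{Reg}(N)\le\sum_{i:N_i>N_i^*}\ \sum_{p=N_i^*+1}^{N_i}\big(I_i(N_i)-\mu_i(p)\big)\le\sum_{i:N_i>N_i^*}u_i(N_i)\sum_{h=1}^T\frac1h.$$

The last sum is at most $1+\ln T$. ∎

### C.2 Proof of Theorem 3.1(i)

Write $\omega=\omega_{\sigma\sqrt L}$ and $\Phi=\Phi_{\sigma\sqrt L}(K,T)$. For $p\le n\le T$ and $x\in\{0,T^{-2},2T^{-2},\dots,1\}$, consider the rectangle

$$\{p,\dots,n\}\times[x,y],\qquad y=x+\frac{\omega(n)}{n-p+1}+T^{-2}.$$

Its area exceeds $\omega(n)$, so it is not hidden at noise level $\sigma\sqrt L$. Lemma A.1 gives a test between its sets $\Theta^-$ and $\Theta^+$, at noise level $\sigma$, with error at most $T^{-8}$. Let $I(n)$ be the smallest $y$ among the rectangles ending at $n$ whose test declares $\Theta^-$. If there are none, let $I(n)=1$.

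A test errs only if the true curve belongs to one of its two sets and it declares the other. There are at most $2T^5$ tests over all arms. So with probability at least $1-T^{-2}$, none errs. On this event, consider an arm with curve $f$.

- If a test declares $\Theta^-$, then $f\notin\Theta^+$, that is, $f(n)<y$. Hence $I(n)\ge f(n)$.
- Given $p$, take the smallest grid point $x\ge f(p)$. Then $f\in\Theta^-$, so the test declares $\Theta^-$. Hence $I(n)\le f(p)+\omega(n)/(n-p+1)+2T^{-2}$.

The ceiling is therefore $u$-tight with $u(n)=\omega(n)+2n/T^2$. By the definition of $\Phi$,

$$\omega(n)\le\Phi\cdot\left(\frac1K+\frac nT\right),\qquad\text{so}\qquad\sum_{i:N_i(t)\ge1}\omega(N_i(t))\le2\Phi.\tag{6}$$

Lemma 3.1 bounds the regret on this event by $(1+\ln T)(2\Phi+2/T)$. The complementary event contributes at most $T\cdot T^{-2}$. ∎

### C.3 Proof of Theorem 3.1(ii) and of (3)

Fix a rectangle $\{p,\dots,n\}\times[x,y]$ with $n\le T$. Assume that one of the following holds:

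- **(H1)** The rectangle is hidden at noise level $\sigma/\sqrt L$.
- **(H2)** Some $f\in\Theta^-$ and $g\in\Theta^+$ satisfy $\|f-g\|_n\le\sigma/2$.

Define

$$h=n-p+1,\quad\epsilon=y-x,\quad A=h\epsilon,\quad\kappa=\min\{K,T/n\},\quad M=T/\kappa,\quad J=\lceil\log_2K\rceil.$$

Note that $n\le M\le T$. We will find $k\le K$ and $t\in[n,2T]$ such that, at noise level $\sigma$,

$$\inf_\pi\sup_{\mu\in\Theta^k}\mathcal R_\mu(t;\pi)\ge\frac{\kappa A}{192J}.\tag{7}$$

Taking the supremum over rectangles gives Theorem 3.1(ii) under (H1), and (3) under (H2).

***Step 1:*** *assign a level to each upper curve.*

For $j=0,\dots,J$ and a curve $g$, let

$$\lambda_j=y-\frac{j\epsilon}{2J},\qquad m_j(g)=|\{l\le T:g(l)\ge\lambda_j\}|,\qquad\bar m_j(g)=\max\{M,m_j(g)\}.$$

We have $\bar m_J(g)/\bar m_0(g)\le T/M=\kappa\le2^J$. So for each $g\in\Theta^+$ there is a smallest $j=j(g)\in\{1,\dots,J\}$ with

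$$\bar m_j(g)\le2\,\bar m_{j-1}(g).\tag{8}$$

For every $j$, curves in $\Theta^-$ have $m_j<p$, and curves in $\Theta^+$ have $m_j\ge n$.

***Step 2:*** *fix the level and the crossing times.*

Define

$$\mathcal A_{j,m}=\{f\in\Theta^-:m_j(f)=m\},\qquad\mathcal B_{j,m}=\{g\in\Theta^+:j(g)=j,\ m_j(g)=m\}.$$

We claim that some pair $\mathcal A_{j,m^-},\mathcal B_{j,m^+}$ is $(n,\sigma)$-confusable.

Under (H2), take the pair containing $f$ and $g$. The total variation distance between their reward laws is at most $\|f-g\|_n/(2\sigma)\le1/4$.

Under (H1), suppose the claim fails. For each $j$, Lemma A.1 with $s=\sigma/\sqrt L$ and $W=T$ gives a test between $\Theta^-$ and $\bigcup_m\mathcal B_{j,m}$ with error at most $T^{-7}$. Declare $\Theta^+$ if any of these $J$ tests declares its second set, and $\Theta^-$ otherwise. This test errs with probability at most $JT^{-7}\le1/64$. So any mixtures over $\Theta^-$ and $\Theta^+$ are at total variation distance at least $31/32$, which contradicts (H1).

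Fix such $j,m^-,m^+$, together with priors $P$ on $\mathcal A_{j,m^-}$ and $Q$ on $\mathcal B_{j,m^+}$ as in Definition 3.1. Set $\lambda=\lambda_j$ and $\bar m=\max\{M,m^+\}$. We call an arm drawn from $P$ *low* and an arm drawn from $Q$ *high*.

***Step 3:*** *bound what is at stake on each arm.*

Let $q=\lfloor(p+n)/2\rfloor$. Then $q-p+1\ge h/2$ and $n-q+1\ge h/2$. Since $\lambda\ge x+\epsilon/2$, every low curve $f$ satisfies

$$\sum_{l\le q}(\lambda-f(l))_+\ge A/4.\tag{9}$$

For a high curve $g$, let $m=m_{j-1}(g)$, so that $n\le m\le m^+$. Then

$$m-q+1\ \ge\ \frac mn\,(n-q+1)\ \ge\ \frac{\bar m_{j-1}(g)}{M}\cdot\frac h2\ \ge\ \frac{\bar m\,h}{4M}.$$

The second inequality uses $m/n\ge\max\{1,m/M\}$, and the third uses (8). We have $g(l)-\lambda\ge\epsilon/(2J)$ for $l\le m$, and $g(l)\ge\lambda$ for $l\le m^+$. Therefore

$$\sum_{l=q}^{m^+}(g(l)-\lambda)\ \ge\ V:=\frac{A\,\bar m}{8JM}.\tag{10}$$

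***Step 4:*** *build the instance.*

Draw $k_0$ low arms and $k_1$ high arms independently, where

$$k_0=\max\{1,\lfloor\kappa/2\rfloor\},\qquad k_1=\min\{k_0,\lfloor T/m^+\rfloor\}.$$

Let the horizon be $t=k_0m^-+k_1m^+$. It does not depend on the draws, so it reveals nothing about them. The number of arms satisfies $k=k_0+k_1\le K$. Also $n\le t\le2T$, since $k_0m^-\le\kappa n\le T$ and $n\le k_1m^+\le T$. Finally,

$$k_0\ge\frac\kappa4,\qquad k_1\ge\min\left\{\frac T{4M},\frac T{2m^+}\right\}\ge\frac T{4\bar m}.\tag{11}$$

Say that an arm *passes* if it is pulled at least $q$ times by time $t$. At least $t$ means are at least $\lambda$, so Lemma 2.1(i) and (9) give

$$\mathrm{Reg}(N(t))\ge\frac A4\cdot|\{\text{low arms that pass}\}|.\tag{12}$$

We also have

$$\mathrm{Reg}(N(t))\ge V\cdot|\{\text{high arms that do not pass}\}|.\tag{13}$$

To see this, apply Lemma 2.1(ii) with $N_i'=m^-$ on low arms and $N_i'=m^+$ on high arms.

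- A low arm contributes a non-negative term, because $m^-$ maximizes its $G_i$.
- A high arm that does not pass contributes at least $V$, by (10).
- If $m^+<T$, a high arm that passes contributes a non-negative term, because $m^+$ maximizes its $G_i$.
- If $m^+=T$, there is only one high arm, and (13) is trivial when it passes.

***Step 5:*** *swap two arms.*

We may assume that the policy first relabels the arms uniformly at random, since this does not increase its worst-case regret. Let $e_0$ be the probability that a given low arm passes. Let $e_1$ be the probability that a given high arm does not pass. By symmetry, these do not depend on the arm or on which labels are high.

Let $E$ be the event that arm 1 passes, and that at its $q$-th pull arm 2 has fewer than $q$ pulls. If arm 1 is high and arm 2 is low, then $\mathbb P(E)\ge1-e_0-e_1$. If their types are swapped, then $\mathbb P(E)\le e_0$.

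The event $E$ is determined by the first $q-1$ rewards of arms 1 and 2, the rewards of the other arms, and the policy's randomness. These components are independent, and $q\le n$. So the swap changes their joint law by at most $1/4+1/4$ in total variation. Hence $2e_0+e_1\ge1/2$, and $\max\{e_0,e_1\}\ge1/6$.

By (11)–(13), the regret averaged over the draws is at least

$$\max\left\{\frac{e_0k_0A}4,\ e_1k_1V\right\}\ \ge\ \frac16\min\left\{\frac{\kappa A}{16},\frac{\kappa A}{32J}\right\}=\frac{\kappa A}{192J}.$$

This proves (7). ∎

### C.4 Proof of (4)

***Step 1:*** *construct affine ceilings.*

Let $\rho=\sigma\sqrt{48\ln T}$. Fix $p\le n$, and let $\Delta=w_\rho(n)/(n-p+1)$. In this step, vectors consist of the first $n-1$ coordinates. The set

$$\{(g-f,\ g(n)-f(p)):f,g\in\Theta\}\subset\mathbb R^{n-1}\times\mathbb R$$

is convex. It is disjoint from the open convex set $\{(z,s):\|z\|<\rho,\ s>\Delta\}$. By separation, there is $(v,a)\ne0$ with $a\ge0$ such that

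$$a\,(g(n)-f(p))-\langle v,g-f\rangle\le a\Delta-\rho\|v\|\qquad\text{for all }f,g\in\Theta.\tag{14}$$

If $a=0$, then taking $f=g$ forces $v=0$. So we may normalize to $a=1$. For a reward vector $r$, define

$$I^{(p)}(n)=\langle v,r\rangle+\sup_{g\in\Theta}\big(g(n)-\langle v,g\rangle\big)+\frac{\rho\|v\|}2,\qquad I(n)=\min_{p\le n}I^{(p)}(n).$$

Let $f$ be the true curve. The inequality $|\langle v,r-f\rangle|\le\rho\|v\|/2$ fails with probability at most $2T^{-6}$. When it holds, taking $g=f$ shows $I^{(p)}(n)\ge f(n)$, and (14) shows $I^{(p)}(n)\le f(p)+\Delta$.

There are at most $T^3$ choices of an arm, $p$ and $n$. So all ceilings are $w_\rho$-tight with probability at least $1-T^{-2}$. By Lemma 3.1 and the summation in (6), the regret is at most $2(1+\ln T)\Psi_\rho(K,T)+1/T$.

***Step 2:*** *reduce the radius.*

Let $\ell=\lceil2\rho/\sigma\rceil$. Take $f,g\in\Theta$ with $\|f-g\|_n\le\rho$ and $\epsilon=g(n)-f(p)>0$, and let $h=n-p+1$. For $l=0,\dots,\ell$, set

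$$f_l=f+\frac l\ell\,(g-f)\in\Theta,\qquad p_l=p+\left\lfloor\frac{l(h-1)}\ell\right\rfloor.$$

The $\ell$ differences $f_{l+1}(p_{l+1})-f_l(p_l)$ sum to $\epsilon$, so one of them is at least $\epsilon/\ell$. For every $l$, we have $p_{l+1}-p_l+1\ge h/\ell$ and $\|f_{l+1}-f_l\|_{p_{l+1}}\le\sigma/2$. Hence

$$w_\rho(n)\le\ell^2\max_{n'\le n}w_{\sigma/2}(n').$$

The weights $\min\{K,T/n\}$ are non-increasing in $n$, so $\Psi_\rho\le\ell^2\Psi_{\sigma/2}$. Since $\ell^2=O(\ln T)$, (4) follows. ∎

### C.5 Proof of Corollary 3.2.1

Let $\bar w(n)=\max_{n'\le n}w_{\sigma/2}(n')$. We have $\bar w(T)\le\Psi_{\sigma/2}(2,T)\le2\bar w(T)$, so Theorem 3.2 gives $\bar w(n)=n^{\gamma+o(1)}$. Also $\gamma\le1$, since $\bar w(n)\le n$.

Replacing $w_{\sigma/2}$ by $\bar w$ does not change $\Psi_{\sigma/2}$, because the weights are non-increasing. The function $\min\{K,T/n\}\,n^\gamma$ is at most $K^{1-\gamma}T^\gamma$. For any fixed $n_0$ and large $T$, it has this order at $n=\max\{n_0,\lceil T/K\rceil\}$. Thus $\Psi_{\sigma/2}(K,T)=K^{1-\gamma}T^{\gamma+o(1)}$.

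The upper bound now follows from (4). The lower bound follows from (3), applied with $\lfloor T/2\rfloor$ in place of $T$ and $\min\{K,\lfloor T/2\rfloor\}$ in place of $K$. ∎

## D Parametric Case

### D.1 Proof of Theorem 4.1

Consider an arm with curve $f$, and let $f^\circ\in\Theta'$ satisfy $\|f-f^\circ\|_T\le\sigma$. Let $z=\sqrt{2\ln(|\Theta'|T^4)}$. By a union bound, with probability at least $1-T^{-2}$,

$$\langle\xi,g-f^\circ\rangle_n\le z\,\|g-f^\circ\|_n\qquad\text{for all arms, all }n\le T\text{ and all }g\in\Theta'.$$

On this event, the least-squares inequality $\|r-\hat f_n\|_n\le\|r-f^\circ\|_n$ gives

$$\|\hat f_n-f^\circ\|_n^2\le2\langle r-f^\circ,\hat f_n-f^\circ\rangle_n\le2\sigma(1+z)\,\|\hat f_n-f^\circ\|_n.$$

So $\|\hat f_n-f\|_n\le\sigma(3+2z)=\rho$. It follows that $f$ is one of the curves in (5), and that every curve in (5) is within $2\rho$ of $f$. The ceiling is therefore $w_{2\rho}(\cdot\,;f)$-tight. Lemma 3.1 gives the first inequality of the theorem, and the summation in (6) gives the second. ∎

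### D.2 Proof of Corollary 4.1.1

(i) Work on the event of Appendix D.1. At some step, an arm receives its $\lceil T/K\rceil$-th pull. Its ceiling is then at most $\max_g g(\lceil T/K\rceil)$. An arm with fewer than $n_0$ pulls would have a ceiling of at least $\min_ff(n_0)$, which is larger. So every arm has at least $n_0$ pulls by time $T$. For $n\ge n_0$, only $g=f$ is allowed in Definition 3.3, so $w_{2\rho}(n)=0$. By Lemma 3.1, the regret on this event is zero. Its complement contributes at most $1/T$.

(ii) There are $A_0>0$ and infinitely many $n$ for which some rectangle ending at $n$ satisfies (H2) and has area at least $A_0$. Apply (7) with $K=2$ and $T=n$. This gives arbitrarily large horizons at which every policy has worst-case regret at least $A_0/192$. ∎

### D.3 Proof of Theorem 4.2

**Sufficiency.** Set

$$\eta=T^{-\gamma_0},\qquad s=\tfrac\theta2\,T^{-1-\theta},\qquad v=\frac{\eta^2}{2s},\qquad z=\sigma\sqrt{12\ln T}.$$

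Up to pull $T$, every curve in $\Theta$ drops by at least $s$ per pull. Let $\bar r_h$ be the average of rewards $n-h,\dots,n-1$ of an arm. Define

$$B(n)=\min\Big\{1,\ \min_{1\le h<n}\Big(\bar r_h+\frac z{\sqrt h}\Big)\Big\},\qquad B'(n)=\min_{1\le h<n}\Big(\bar r_h+\frac z{\sqrt h}+\frac vh\Big),$$

where an empty minimum is $+\infty$. Here $B$ is a truncated RAW-UCB index. We run OC with the ceiling

$$I(n)=\max\big\{B(n),\ \min\{B'(n),\ I^{\rm LS}(n)+\eta\}\big\},$$

where $I^{\rm LS}$ uses a net of size polynomial in $T$. With probability at least $1-T^{-2}$, every window average of every arm is within $z/\sqrt h$ of its mean. We work on this event.

*Arbitrary curves.* We have $f(n)\le B(n)\le I(n)\le\min\{2,B'(n)\}$. For $p<n$ and $h=n-p$,

$$B'(n)\le f(p)+\frac{2z}{\sqrt h}+\frac vh,\qquad n-p+1\le2h.$$

So $I$ is $u$-tight with $u=2+4z\sqrt T+2v$. By Lemma 3.1, the regret is $\tilde O(\sqrt T+T^{1+\theta-2\gamma_0})=\tilde O(T^{\gamma_1})$.

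*Curves in $\Theta$.* Assume also the event of Appendix D.1. The mean of $\bar r_h$ is at least $f(n)+sh/2$, so

$$B'(n)\ge f(n)+\min_{h>0}\left(\frac{sh}2+\frac vh\right)=f(n)+\eta.$$

Since $I^{\rm LS}(n)\ge f(n)$, we obtain

$$f(n)\le I(n)-\eta\le\max\{B(n)-\eta,\ I^{\rm LS}(n)\}.$$

For $p<n$ and $h=n-p$,

$$B(n)-\eta\le f(p)+\frac{2z}{\sqrt h}-\eta\le f(p)+\frac{z^2}{\eta h}.$$

Hence $I-\eta$ is $u$-tight with $u(n)=1+2z^2/\eta+w_{2\rho}(n)$, where $\rho$ is as in (5). Subtracting $\eta$ from all ceilings does not change the policy, so Lemma 3.1 applies. Appendix E.1 shows that $w_{2\rho}(n)=\tilde O(T^\theta)$. The regret is therefore $\tilde O(T^{\gamma_0}+T^\theta)=\tilde O(T^{\gamma_0})$.

**Necessity.** The conditions $\gamma_0\ge\theta$ and $\gamma_1\ge1/2$ follow from rows 3 and 1 of Table 1. Suppose they hold but $2\gamma_0+\gamma_1<1+\theta$. Choose $\tau>\gamma_0$ with $2\tau+\gamma_1<1+\theta$. Then

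$$\theta<\tau<\frac{1+2\theta}4<\frac{1+\theta}3.$$

For small constants $c,c'>0$, let

$$\eta=T^{-\tau},\qquad n=\lceil\eta^{-3/(1+\theta)}\rceil,\qquad h=\lceil c\,\eta^{-2}\rceil,\qquad H=\lceil c'\eta\,T^{1+\theta}\rceil.$$

The bounds on $\tau$ and $\theta$ give $h=o(n)$, $n=o(T)$, $h=o(H)$ and $H=o(T)$.

Let $f(l)=l^{-\theta}/2$ and $\lambda=f(n)$. The drop of $f$ per pull has order $\eta^3$ on $[n-h,n+h]$, and order $T^{-1-\theta}$ on $[T/2,T]$. Consider two instances with two arms each:

$$\mu_1=f,\qquad\nu_1(l)=f(\min\{l,n-h\}),\qquad\mu_2=\nu_2=f+\lambda-f(T-n).$$

For large $T$, we have $\mu\in\Theta^2$.

Let $E=\{N_1(T)\ge n+h\}$. This event depends on arm 1 only through its first $n+h-1$ rewards. For small $c$, we have $\|\mu_1-\nu_1\|_{n+h}^2=O(h^3\eta^6)\le\sigma^2/4$. Therefore $\mathbb P_\mu(E)+\mathbb P_\nu(E^c)\ge3/4$.

Under $\mu$, exactly $T$ means are at least $\lambda$. On $E$, Lemma 2.1(i) gives regret $\Omega(h^2\eta^3)=\Omega(T^\tau)$.

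Under $\nu$, every mean of arm 1 is at least $\lambda+\epsilon$, where $\epsilon=f(n-h)-f(n)$ has order $\eta$. On $E^c$, arm 2 has more than $T-n-h$ pulls. For small $c'$, its last $H$ pulls have means at most

$$\lambda+O\big((h+H)\,T^{-1-\theta}\big)\le\lambda+\epsilon/2.$$

Moving these pulls to arm 1 shows that the regret is at least $H\epsilon/2=\Omega(T^{1+\theta-2\tau})$.

Since $\tau>\gamma_0$ and $1+\theta-2\tau>\gamma_1$, one of the two requirements fails. ∎

## E Examples

### E.1 Proof of Theorem 5.1

Constants may depend on $\sigma$ and on the class. For each row we show that, for large $n$ and all $\rho>0$,

$$w_\rho(n)\le C(1+\rho)^2n^\gamma\qquad\text{and}\qquad w_{\sigma/2}(n)\ge c\,n^\gamma/\ln n.$$

For bounded $n$ we use $w_\rho(n)\le n$. Rows 1 and 4 are convex, and rows 2 and 3 have nets of size polynomial in $T$. The theorem then follows from Theorems 3.2 and 4.1, with the maximum over $n$ evaluated as in Appendix C.5.

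For the upper bounds, take $f,g\in\Theta$ with $\|f-g\|_n\le\rho$ and $\epsilon=g(n)-f(p)>0$. Let $h=n-p+1$ and $D=g(n)-f(n)\ge\epsilon$. Since $g-f\ge\epsilon$ on $\{p,\dots,n-1\}$, we have $(h-1)\epsilon^2\le\rho^2$. Hence

$$h\epsilon\le1+\rho\sqrt n.\tag{15}$$

If $f$ drops by at least $s$ per pull up to pull $n$, then $(h-1)s\le f(p)-f(n)\le D$. Hence

$$h\epsilon\le1+D^2/s.\tag{16}$$

**Row 1.** The upper bound is (15). For the lower bound, take $p=1$ and the constant curves $0$ and $\sigma/(2\sqrt n)$.

**Rows 2 and 3, upper bound.** Let $\theta$ and $\theta'$ be the exponents of $f$ and $g$. On $[1/2,1]$, the function $\delta(x)=(g-f)(nx)$ lies in the span of

$$1,\qquad x^{-\theta},\qquad\frac{x^{-\theta}-x^{-\theta'}}{\theta'-\theta},$$

where the last function is read as $x^{-\theta}\ln x$ if $\theta=\theta'$. These three functions are linearly independent, and they depend continuously on $(\theta,\theta')\in[a,b]^2$ in the $C^1$ norm. By compactness, $\|\delta'\|_\infty\le C\|\delta\|_\infty$.

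So $|\delta|\ge\|\delta\|_\infty/2\ge D/2$ on an interval of constant length. For large $n$, this interval contains at least $cn$ points $l/n$ with $l<n$. Thus $D\le C\rho/\sqrt n$.

Now (16) with $s=(a/2)\,n^{-1-b}$ gives $h\epsilon\le1+C\rho^2n^b$. Together with (15), this proves the bound for row 3. For row 2 we also use $h\epsilon\le n\,g(n)\le n^{1-a}$.

**Row 2, lower bound.** Let $\theta$ be the point of $[a,b]$ nearest to $1/2$, so that $\gamma=\min\{\theta,1-\theta\}$. Let

$$u=c\,\frac{\min\{1,n^{\theta-1/2}\}}{\sqrt{\ln n}},$$

and choose $\theta'\in[a,b]$ with $|\theta'-\theta|=u/\ln n$. Let $f\le g$ be the two curves with these exponents.

For $l\le n$ we have $g(l)-f(l)\le2u\,l^{-\theta}$. Also $\sum_{l\le n}l^{-2\theta}\le\max\{1,n^{1-2\theta}\}(1+\ln n)$. So $\|f-g\|_n^2\le8c^2\le\sigma^2/4$ for small $c$.

Take $p=\lceil ne^{-u/2}\rceil$. Then $g(n)=e^uf(n)$, and $f(p)\le(n/p)f(n)\le e^{u/2}f(n)$. The rectangle has height at least $uf(n)/2$ and width at least $nu/4$. Its area is $\Omega(u^2n^{1-\theta})=\Omega(n^\gamma/\ln n)$.

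**Row 3, lower bound.** Take two curves with exponent $b$ that differ by the constant $D=\sigma/(2\sqrt n)$. Let $h=\lfloor c\min\{n,n^{1/2+b}\}\rfloor$. For small $c$, the lower curve drops by at most $Chn^{-1-b}\le D/2$ over the $h$ pulls ending at $n$. The area is at least $hD/2=\Omega(n^{\min\{b,1/2\}})$.

**Row 4.** Let $H=\lceil n^{(2\theta+2\beta)/(2\beta+1)}\rceil$. Then

$$n^{2(1+\theta)/3}\le H=o(n),\qquad H^{\beta+1/2}\asymp n^{\theta+\beta},\qquad n^{1+\theta}/H\asymp n^\gamma.$$

For the upper bound, let $\delta=g-f$. For large $n$ and $1\le m\le H$, the finite difference of order $\beta$ satisfies

$$\Big|\sum_{l=0}^\beta(-1)^l\binom\beta l\,\delta(n-lm)\Big|\le m^\beta\sup_{[n/2,n]}|\delta^{(\beta)}|\le CH^{-1/2}.$$

The term $l=0$ equals $D$. For each $l\ge1$, Cauchy–Schwarz gives $H^{-1}\sum_{m\le H}|\delta(n-lm)|\le\rho/\sqrt H$. Averaging over $m$ yields $D\le C(1+\rho)/\sqrt H$. Now apply (16) with $s=(\theta/2)\,n^{-1-\theta}$.

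For the lower bound, fix a smooth $\varphi$ supported on $[-1,1]$ with $0\le\varphi\le1$ and $\varphi(0)=1$. Let

$$g(x)=f_0(x)+cH^{-1/2}\varphi\big((x-n)/H\big).$$

The first derivative of the perturbation is $O(cH^{-3/2})=O(c\,n^{-1-\theta})$. Its $\beta$-th derivative is $O(c\,n^{-\theta-\beta})$. So for small $c$ and large $n$, we have $g\in\mathcal S_{\theta,\beta}$ and $\|g-f_0\|_n\le\sigma/2$.

Here $D=cH^{-1/2}$. Let $h=\lfloor c'Dn^{1+\theta}\rfloor$, which is $o(n)$ and tends to infinity. For small $c'$, the curve $f_0$ drops by at most $D/2$ over the $h$ pulls ending at $n$. The area is at least $hD/2=\Omega(n^\gamma)$. ∎

### E.2 Two Features of Theorem 3.1 That Cannot Be Removed

**The change of noise level.** Let $\sigma=1$, $m=\lceil(\ln T)/10\rceil$ and $\Theta=\{0,g\}$. The curve $g$ equals $1$ on the first $m$ pulls and $T^{-1/2}$ afterwards.

Over the first $T$ rewards of both arms, the instances $(0,g)$ and $(g,0)$ have Kullback–Leibler divergence at most $m+1$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$. So in one of the two instances, the zero arm receives at least $T/2$ pulls with probability at least $e^{-m-1}/4$. Thus $\mathcal R^*_1(2,T)=\Omega(T^{0.4})$.

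At any noise level $s=o(\sqrt{\ln T})$, however, the two curves are not $(n,s)$-confusable for $n>m$ and large $T$. Hence $\Phi_s(2,T)\le2m=O(\ln T)$.

**The use of priors.** We use the random-sign construction from signal detection [Ingster and Suslina, 2003]. Let $T=2d^3$, and split the first $d^3$ pulls into $d$ blocks of equal length. Let $f$ equal $3/4-l/(2d)$ on block $l$ and $0$ after the blocks. For $\varepsilon\in\{\pm1\}^d$ and a small constant $c$, let $g_\varepsilon$ equal $f+c\,\varepsilon_l\,d^{-5/4}$ on block $l$ and $cT^{-1/2}$ after the blocks. Let $\Theta$ consist of $f$ and all the $g_\varepsilon$.

For $n>d^3$ we have $\|g_\varepsilon-f\|_n\ge cd^{1/4}$. So if $\rho$ is polylogarithmic in $T$ and $T$ is large, every rectangle counted by $w_\rho$ lies within one block. This gives $\Psi_\rho(2,2T)=O(d^{3/4})=O(T^{1/4})$.

At noise level $1$, compare the first $T-1$ rewards under the uniform mixture of the $g_\varepsilon$ and under $f$. Their chi-square divergence satisfies

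$$1+\chi^2\le e^{c^2}\cosh(c^2d^{-1/2})^d\le e^{c^2+c^4/2}.$$

For small $c$, the rectangle $\{d^3+1,\dots,T\}\times[0,cT^{-1/2}]$ is therefore hidden at noise level $1$. Theorem 3.1(ii) gives $\mathcal R^*_{\sqrt L}(2,2T)=\Omega(\sqrt T)$, which is polynomially larger than $\Psi_\rho(2,2T)$.
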